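# How smooth must the nonlinearity be in the randomly perturbed infomax algorithm?

Claude

*Autonomous unpublished manuscript*

He and Xin proposed adding sparse, vanishing random perturbations to the infomax algorithm, and stated that it still converges to the stationary set for every continuous nonlinearity. We determine, to leading order in the number $d$ of sources, the smoothness that this conclusion requires. We consider bounded sources, independent samples, and runs confined to a compact set of invertible matrices. The conclusion holds if the nonlinearity has $d(d+1)/2-1$ continuous derivatives. For every $d\ge 29$ we construct a source law and a nonlinearity with at least $d^2/2-16d+50$ continuous derivatives for which it fails. In this example the likelihood is not constant on a connected set of equilibria. For small steps and an open set of initial data, small perturbations of order $1/\log\log k$ produce non-stationary limit points with high probability, whereas the unperturbed algorithm converges to the stationary set. The required smoothness is therefore $d^2/2+O(d)$.

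AMS SUBJECT CLASSIFICATIONS: 62L20, 58K05, 94A12.

KEYWORDS AND PHRASES: Blind source separation, randomly perturbed infomax method, Morse–Sard theorem, non-convergence.

## 1. Introduction

In blind source separation one observes a mixture $As$, where $A$ is an unknown invertible $d\times d$ matrix and $s$ has independent components. One looks for a matrix $W$ whose output $Y=WAs=(y_1,\dots,y_d)^T$ recovers the sources. The infomax method [2] fixes a hypothetical source density proportional to $e^{-G}$ and maximizes

$$(1.1)\qquad J(W)=\log|\det W|-\sum_{i=1}^d E[G(y_i)].$$

The function $f=G'$, applied componentwise, is called the nonlinearity. To shorten the time that the natural gradient algorithm [1] spends near saddle points, He and Xin [9] used a perturbation method from stochastic approximation [11]:

$$(1.2)\qquad W(n+1)=W(n)+\nu_n(I-F(n))W(n)+\sum_k 1_{\{n=\varepsilon_k\}}\,b_k\chi_k .$$

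Here $F(n)$ is the average of $f(Y)Y^T$ over the $n$-th batch, and $\chi_k$ has independent entries uniform on $[-1,1]$. The amplitudes $b_k$ tend to zero, and the perturbation times $\varepsilon_k$ become sparse. The limiting ordinary differential equation (ODE) is

$$(1.3)\qquad \dot W=g(W)W,\qquad g(W)=I-E[f(Y)Y^T]=\nabla J(W)W^T.$$

Along it, $\dot J=|g(W)|^2$ in the Frobenius norm. Theorem 2.2 of [9] asserts that bounded iterates converge to the stationary set of (1.3) whenever $f$ is continuous. No rate of decay is imposed on $b_k$.

General results give less. For Lipschitz gradients, square-summable centered errors are harmless [4]. Without square summability, Benaïm's theorem [3] applies when the critical values of $J$ have empty interior. The Morse–Sard theorem [12] guarantees this if $f\in C^{d^2-1}$. Some such hypothesis is needed for arbitrary objectives: Whitney [15] found a function that is not constant on a connected set of critical points, and Hurley [10] studied the consequences for chain recurrence of gradient flows. Nonsmooth examples of non-convergence appear in [5, 13].

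These examples do not decide the question for (1.1). An infomax likelihood has $d^2$ variables, but it is built from a few functions of one variable, and its rows interact only through the determinant. The known pathologies of separation criteria, such as those in [7, 14], concern equilibria that do not separate.

We show that Whitney's phenomenon occurs for infomax, and we find the smoothness at which it disappears. Assume bounded sources and independent samples, and consider runs that stay in a compact set of invertible matrices. Let $r(d)$ be the least integer $r\ge1$ such that, for every $f\in C^r$ and every perturbation schedule allowed in [9], almost every such run has only stationary limit points. We prove that

$$(1.4)\qquad \frac{d^2}{2}-16d+50<r(d)\le \frac{d(d+1)}2-1\qquad(d\ge29).$$

The upper bound asymptotically halves the general one. The lower bound shows that no further constant factor can be gained, and that the conclusion of [9, Theorem 2.2] can fail on bounded runs. The example uses identically distributed symmetric sources, whose law has atoms, and one specially constructed odd nonlinearity.

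The idea is to build a counter out of equilibria. A quadratic $G$ gives a manifold of equilibria of dimension about $d^2/2$, and we store digits in nearly all of its directions. Carrying a digit corresponds to a path of equilibria. Adding one to a remote digit requires only a tiny displacement, which a perturbation can supply. The perturbations can therefore count the likelihood down by a fixed amount, however small they are.

Section 2 proves the upper bound. Section 3 constructs likelihoods with a prescribed structure, and Section 4 builds the counter. Section 5 proves non-convergence.

## 2. Analysis of convergence

Throughout, $d\ge2$ and the sources are bounded. The samples are independent and identically distributed (i.i.d.), and the batches are disjoint and of fixed size. The $\chi_k$ are i.i.d. and independent of the samples. The schedule is deterministic, with $\nu_n>0$ and $b_k\ge0$. Writing $t_n=\sum_{j<n}\nu_j$, we assume as in [9] that

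$$(2.1)\qquad \sum\nu_n=\infty,\qquad \sum\nu_n^2<\infty,\qquad b_k\to0,\qquad t_{\varepsilon_{k+1}}-t_{\varepsilon_k}\to\infty .$$

A run is *confined* if its iterates lie in a compact subset of $GL(d)$.

**Lemma 2.1.** *If $f\in C^{d(d+1)/2-1}$, the critical values of $J$ have measure zero.*

*Proof.* Put $r=d(d+1)/2$, so that $J\in C^r$, and let $W$ be critical. The Hessian of $Z\mapsto J((I+Z)W)$ at zero is the quadratic form

$$-\operatorname{tr}(Z^2)-\sum_i z_i^TH_iz_i,\qquad H_i=E[f'(y_i)YY^T],$$

where $z_i^T$ is the $i$-th row of $Z$. Thus $Z$ is in the kernel exactly when, for every $i$, its $i$-th column equals $-H_iz_i$.

Suppose such a $Z$ vanishes on and above the diagonal. Its first row is zero, hence so is its first column. Its second row is then zero, and induction gives $Z=0$. The kernel therefore has dimension at most $r$.

Choose linear coordinates $(p,p')$, with $p$ along the kernel. Near $W$, the equation $\partial_{p'}J=0$ has a unique solution $p'(p)$, of class $C^{r-1}$. The function $J(p,p'(p))$ is $C^r$, because its gradient is $\partial_pJ(p,p'(p))$. Its critical values include those of $J$ near $W$. By Morse's theorem [12], a real $C^r$ function of at most $r$ variables has a null set of critical values. A countable cover finishes the proof. □

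**Theorem 2.2.** *Suppose that either*

(i) *$f\in C^{d(d+1)/2-1}$, or*

(ii) *$f$ is locally Lipschitz and $\sum b_k^2<\infty$.*

*Then, on almost every confined run, $J(W(n))$ converges and every limit point satisfies $g(W)=0$.*

*Proof.* By stopping and taking a countable union, we may work in a fixed compact subset of $GL(d)$. The weighted sums of the sampling errors form an $L^2$-bounded martingale. Any sufficiently late time window of fixed length contains at most one perturbation. Hence the accumulated error over such windows tends to zero almost surely.

By [3, Proposition 4.1 and Theorem 5.7], the limit set of a bounded recursion with this property is invariant and internally chain transitive for its ODE. By [3, Proposition 6.4], if a strict Lyapunov function maps the equilibria to a set with empty interior, then such a limit set consists of equilibria and lies in one level set. Lemma 2.1 now proves (i).

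Case (ii) follows from the standard descent argument, as in [4]. Taylor's formula writes $J(W(n+1))-J(W(n))$ as the sum of $\nu_n|g(W(n))|^2$, a martingale difference, and a remainder. The variances and the absolute values of the remainders are summable. Since $J(W(n))$ is bounded, it converges. An invariant set on which $J$ is constant consists of equilibria. □

**Remark 2.3.** The proofs are unchanged if each channel has its own nonlinearity. Case (ii) includes the unperturbed algorithm.

## 3. Analytical structure of the likelihood

From now on $d\ge29$. Write $V=WA$, and let $w_i$ and $v_i$ be the rows of $W$ and $V$. The construction takes place near a base point $W^*$.

Put $e(\theta)=(\cos(\theta+\pi/4),\sin(\theta+\pi/4))$. Take $O=(o_{ij})_{2\le i,j\le d}\in SO(d-1)$ close to the identity, and set

$$w_1^*=(e(0),0,\dots,0),\qquad w_i^*=(o_{i2}e'(0),o_{i3},\dots,o_{id})\quad(i\ge2).$$

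Let $\mathcal Z$ consist of the coordinate vectors of $\mathbb R^d$ and the sums of two distinct coordinate vectors with indices at least $3$. We choose $O$ generically, so that

$$(3.1)\qquad w_i^*\cdot\zeta\ne0,\qquad |w_i^*\cdot\zeta|\ne|w_{i'}^*\cdot\zeta|\qquad(\zeta\in\mathcal Z,\ i\ge3,\ i'\ne i).$$

This is possible because the images of a fixed nonzero vector under rotations near the identity fill an open subset of a sphere. In particular, $o_{i2}\neq0$ for all $i$.

### 3.1. Likelihoods of prescribed form

Call $\ell\in\mathbb R^d$ *admissible for row $i$* if the numbers $|\ell_j|$ are nonzero and distinct, and

$$v_{i'}^*\cdot\ell'\ne v_i^*\cdot\ell\quad\text{whenever }\ell'\in\{0,\pm\ell_1,\dots,\pm\ell_d\}^d\text{ and }(i',\ell')\ne(i,\ell).$$

**Lemma 3.1.** *There are matrices $A$ arbitrarily close to $I$ with the following properties. All entries of $V^*=W^*A$ are nonzero. For each row, the admissible vectors are dense. The vectors $A^{-1}\zeta$, $\zeta\in\mathcal Z$, are admissible for every row $i\ge3$.*

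*Proof.* For generic $V^*$, the numbers $|v_{ij}^*|$ are nonzero and distinct. Each forbidden equality is then a nontrivial linear equation in $\ell$, which gives density.

For $\ell=A^{-1}\zeta=(V^*)^{-1}W^*\zeta$, each forbidden equality is a rational equation in $V^*$. We check that it is not an identity. Fix $\ell$ with nonzero distinct $|\ell_j|$, and let $V^*$ range over the affine space $V^*\ell=W^*\zeta$. Invertible matrices are dense in this space, and $v_i^*\cdot\ell$ is constant on it.

If $\ell'$ is not a multiple of $\ell$, then $v_{i'}^*\cdot\ell'$ is nonconstant on this space. Otherwise $\ell'\in\{0,\ell,-\ell\}$, and (3.1) excludes equality. A generic $V^*$ therefore has all the required properties. □

For a multi-index $\kappa$, write $v^{-\kappa}=\prod_jv_j^{-\kappa_j}$.

**Lemma 3.2.** *Fix $A$ as in Lemma 3.1 and a finite list of triples $\tau=(i,\kappa,\ell)$, with $\ell$ admissible for row $i$. There are a neighborhood $\mathcal N$ of $W^*$ and a symmetric compactly supported law with the following property for i.i.d. sources of that law. Given $r\geq0$, functions $h_\tau\in C^{r+1+|\kappa|}(\mathbb R)$ and quadratic forms $Q_i$, there is an even $G\in C^{r+1}$, equal to $y^2/2$ for large $|y|$, such that*

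$$\sum_iE[G(v_i\cdot s)]=\sum_iQ_i(w_i)+\sum_{\tau=(i,\kappa,\ell)}v_i^{-\kappa}h_\tau(v_i\cdot\ell)\qquad(W\in\mathcal N).$$

*Proof.* For each row, add triples $(i,0,\ell)$ until the squares $(v_i\cdot\ell)^2$ span the quadratic forms. These terms absorb the $Q_i$ and the contribution of $y^2/2$. By linearity, it remains to produce each single term from a compactly supported $G$.

Introduce real parameters $k_\tau$ and $z_{\tau j}>k_\tau\ell_j$. For each $\tau$ and $j$, take the measure

$$\delta_{k_\tau\ell_j}\quad\text{if }\kappa_j=0,\qquad (s-k_\tau\ell_j)^{\kappa_j-1}1_{[k_\tau\ell_j,\,z_{\tau j}]}(s)\,ds\quad\text{if }\kappa_j\ge1 .$$

The source law is the normalized sum of these measures and their reflections. Call their atoms and endpoints *knots*.

Fix a large integer $D$. For $H\in C^D$ and $v$ with nonzero entries, integration by parts in each source gives a finite sum

$$(3.2)\qquad E[H^{(D)}(v\cdot s)]=\sum_{t,\kappa'}c_{t,\kappa'}\,v^{-\kappa'}H^{(D-|\kappa'|)}(v\cdot t),$$

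where $t$ ranges over $d$-tuples of knots. At the left endpoint of a piece $(s-k_\tau\ell_j)^{\kappa_j-1}$, only the boundary term of order $\kappa_j$ survives. Hence, when the knots are distinct, the tuple $t=k_\tau\ell$ occurs in (3.2) only with $\kappa'=\kappa$, and its coefficient $c_\tau$ is nonzero.

Every tuple of knots has the form $k_\tau\ell'$ plus a vector independent of $k_\tau$, where $\ell'\in\{0,\pm\ell_1,\dots,\pm\ell_d\}^d$. By admissibility, we can choose the parameters outside finitely many hyperplanes so that the knots are distinct and

$$v_{i'}^*\cdot t\ne k_\tau v_i^*\cdot\ell\qquad\text{unless }(i',t)=(i,k_\tau\ell).$$

Let $H$ be supported in a short interval around $k_\tau v_i^*\cdot\ell$. For $W$ near $W^*$, the sum of (3.2) over all rows then consists of the single term

$$c_\tau v_i^{-\kappa}H^{(D-|\kappa|)}(k_\tau v_i\cdot\ell).$$

Take $H$ to be a $(D-|\kappa|)$-fold primitive of $h_\tau(y/k_\tau)/c_\tau$, multiplied by a smooth cutoff equal to one near $k_\tau v_i^*\cdot\ell$. Then $G=H^{(D)}\in C^{r+1}$ produces the required term, on a neighborhood independent of $h_\tau$. Since the sources are symmetric, we may replace $G$ by its even part. □

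Since $v_i\cdot A^{-1}\zeta=w_i\cdot\zeta$, in each row $i\ge3$ we can realize polynomials in the $1/v_{ij}$ multiplied by functions of one variable $w_i\cdot\zeta$, $\zeta\in\mathcal Z$.

### 3.2. Coupling the rows

Lemma 3.2 prescribes each row separately. We now use the determinant to make all rows respond to one common angle. Start from

$$\Phi_0(W)=-\log|\det W|+\tfrac12|W|^2+\tfrac12\sum_{j\ge3}w_{1j}^2-\tfrac d2 .$$

Put $c_i=(w_{i1},w_{i2})$, and define a small angle $\theta_1$ by $c_1\cdot e'(\theta_1)=0$. Let

$$\alpha_i=c_i\cdot e(\theta_1),\qquad \beta_i=c_i\cdot e'(\theta_1).$$

Form the matrix with rows $(\alpha_i,\beta_i,w_{i3},\dots,w_{id})$. Multiply its first row by $\sqrt2$, divide its first column by $\sqrt2$, and call the result $U$. Then $U_{12}=0$ and $|\det U|=|\det W|$. At the base point, $U=\operatorname{diag}(1,O)$. With $\Gamma=U^TU-I$, direct substitution gives

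$$(3.3)\qquad \Phi_0=\tfrac12\big[\operatorname{tr}\Gamma-\log\det(I+\Gamma)\big]+\tfrac14\sum_{i\ge2}\alpha_i^2,\qquad \sqrt2\,\Gamma_{12}=\sum_{i\ge2}\alpha_i\beta_i .$$

Orient the complete graph on $\{3,\dots,d\}$ so that every vertex has out-degree at least $\lfloor(d-3)/2\rfloor$. Call the arcs $(i,j)$ the *slots* of row $i$.

Near the identity, $\Gamma$ and one entry from each pair $\{U_{ij},U_{ji}\}$, $i\neq j$, form a coordinate system for $U$, because the differential of $\Gamma$ is $Z\mapsto Z+Z^T$. Choose the entries $(1,2)$, the entries $(i,1),(i,2)$ for $i\ge3$, and the slots. It follows that $\theta_1$, $\Gamma$, $c_3,\dots,c_d$ and the slot entries are coordinates for $W$ near $W^*$.

Differentiating the second identity in (3.3) at the base point gives

$$o_{22}\,\partial_{\theta_1}\alpha_2=-\sum_{i\ge3}o_{i2}^2\neq0.$$

We may therefore use $\alpha_2$ as a coordinate in place of $\theta_1$. Fix $A$ from Lemma 3.1 so close to $I$ that we may also replace $w_{ij}$ by $v_{ij}$ in any chosen slots.

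Set

$$m=\lfloor(d-3)/2\rfloor-12\ge1 .$$

In each row $i\ge3$ we name the slot coordinates as follows.

- In ten slots we use $1/v_{ij}-1/v_{ij}^*$. These coordinates are $a_i$, $\lambda_i$ and $\mu_i\in\mathbb R^8$.
- In the other slots we use $w_{ij}-w_{ij}^*$. These coordinates are $\vartheta_i$, $z_i$, $x_i\in\mathbb R^m$ and a possibly empty remainder $x_i'$.

Write $\xi_i=(\lambda_i,x_i)$. Let $\omega_3,\dots,\omega_d$ and $\sigma$ be smooth functions on $\mathbb R$, with $\sigma$ nonnegative and convex. Define

$$B_i(t)=(a_i-\omega_i(t))^2+\sigma(t)-\tfrac14(c_i\cdot e(t))^2$$

and

$$h_i=\big(c_i-c_i^*,\ \cos\vartheta_i-1,\ \sin\vartheta_i,\ \omega_i(\vartheta_i),\ \omega_i'(\vartheta_i),\ \sigma(\vartheta_i),\ \sigma'(\vartheta_i)\big)\in\mathbb R^8 .$$

Put $\gamma=\frac14\min_{i\ge3}o_{i2}^2$. There is a polynomial $P_i$, independent of $\omega_i$ and $\sigma$, such that

$$P_i(a_i,h_i)=B_i(\vartheta_i)+\tfrac2\gamma B_i'(\vartheta_i)^2+(|c_i|^2-o_{i2}^2)^2 .$$

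To bring this expression within the scope of Lemma 3.2, we use a smooth exact penalty in the spirit of Fletcher [6]:

$$\Pi_i=P_i(a_i,\mu_i)+\nabla_\mu P_i(a_i,\mu_i)\cdot(h_i-\mu_i)+K|h_i-\mu_i|^2 .$$

By Taylor's formula, we can fix $K$ so that $\Pi_i\ge P_i(a_i,h_i)+|h_i-\mu_i|^2$ whenever $|a_i|,|h_i|,|\mu_i|\le1$. Finally, set

$$\Phi_1(W)=\Phi_0(W)+\sum_{i\ge3}\Big[\Pi_i+(\lambda_i-z_i)^2+\sigma(z_i)+\sum_j\sigma(x_{ij})+|x_i'|^2\Big],$$

$$\Psi_1(\theta,a,\xi)=\sum_{i\ge3}\Big[(a_i-\omega_i(\theta))^2+\sigma(\theta)+\tilde\sigma(\lambda_i)+\sum_j\sigma(x_{ij})\Big],$$

where $\tilde\sigma(\lambda)=\min_z[(\lambda-z)^2+\sigma(z)]$.

Each component of $h_i$ depends on a single entry of $W$. Hence, up to a constant, $\Phi_1+\log|\det W|$ has the form in Lemma 3.2. Its functions $h_\tau$ are smooth, and its list of triples does not depend on $\omega_i$ or $\sigma$.

Below, the *$\delta$-cube* is the set where all coordinates have absolute value at most $\delta$.

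**Lemma 3.3.** *For every sufficiently small closed ball $\mathcal B$ centered at $W^*$ there is $\delta\in(0,1/10)$ with the following property. Suppose the $C^5[-1,1]$ norms of the $\omega_i$ and of $\sigma$ are at most $\delta$, and let $\Omega(a,\xi)$ be any $C^2$ function. Then:*

(a) *$\Phi_1\ge0$ on a neighborhood of $\mathcal B$.*

(b) *The critical set of $\Phi_1+\Omega$ in $\mathcal B$ is homeomorphic to a set of critical points of $\Psi_1+\Omega$ in the $1$-cube. The correspondence preserves values and the number of negative Hessian eigenvalues.*

(c) *Every critical point of $\Psi_1+\Omega$ in the $\delta$-cube corresponds to an interior point of $\mathcal B$.*

*Proof.* Say that $\Phi$ *reduces to* $\Psi$ if, in some smooth local coordinates $(p,p')$ and for some $c>0$,

$$\Phi(p,0)=\Psi(p),\qquad \Phi(p,p')\ge\Psi(p)+c|p'|^2 .$$

Then $\Phi$ is locally strictly convex in $p'$. Its nearby critical points are exactly the points $(p,0)$ with $\nabla\Psi(p)=0$. At these points its Hessian is the direct sum of the Hessian of $\Psi$ and a positive definite form. Adding a $C^2$ function of $p$ to both sides affects neither these facts nor the neighborhood on which they hold.

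We link $\Phi_1$ to $\Psi_1$ by reductions, all of which retain the coordinates $(a,\xi)$.

*Step 1.* If $\Gamma=0$ and $\alpha_2=0$, then (3.3) gives $\sum_{i\ge3}\alpha_i\beta_i=0$. Thus $\theta_1$ is the minimizer near zero of

$$\theta\longmapsto\tfrac14\sum_{i\ge3}(c_i\cdot e(\theta))^2 ,$$

whose second derivative is positive near the base point. By (3.3), eliminating $(\Gamma,\alpha_2)$ reduces $\Phi_0$ to the minimum of this function. The other terms of $\Phi_1$ do not involve $\Gamma$ or $\alpha_2$.

*Step 2.* Introduce $\theta$ as an independent variable. The displayed function reduces to the same minimum when $\theta$ is eliminated. We may therefore replace $\Phi_0$ by $\frac14\sum_{i\ge3}(c_i\cdot e(\theta))^2$.

*Step 3.* Eliminating $\mu_i-h_i$ reduces $\Pi_i$ to $P_i(a_i,h_i)$. Eliminating $z_i$ and $x_i'$ replaces $(\lambda_i-z_i)^2+\sigma(z_i)+|x_i'|^2$ by $\tilde\sigma(\lambda_i)$.

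*Step 4.* The difference

$$\tfrac14(c_i\cdot e(\theta))^2+P_i(a_i,h_i)-(a_i-\omega_i(\theta))^2-\sigma(\theta)$$

equals

$$B_i(\vartheta_i)-B_i(\theta)+\tfrac2\gamma B_i'(\vartheta_i)^2+(|c_i|^2-o_{i2}^2)^2.$$

Near the base point $B_i''\le-\gamma$, so this is at least

$$\tfrac\gamma4(\vartheta_i-\theta)^2+\tfrac1\gamma B_i'(\vartheta_i)^2+(|c_i|^2-o_{i2}^2)^2 .$$

The difference vanishes when the three squared quantities vanish. These quantities can replace $(\vartheta_i,c_i)$ as coordinates. Indeed, at the base point with $\omega_i=\sigma=0$, the gradients in $c_i$ of the last two are $-\frac12o_{i2}e(0)$ and $2o_{i2}e'(0)$. Eliminating them leaves $\Psi_1$.

When $\omega_i=\sigma=0$, these correspondences take $W^*$ to the origin. The functions and coordinate changes vary continuously in $C^3$ as $\omega_i$ and $\sigma$ vary in $C^5$. The inverse function theorem therefore supplies neighborhoods that are uniform for small $\omega_i$ and $\sigma$. Choosing first $\mathcal B$ and then $\delta$ small gives (b) and (c). Part (a) follows from the reductions and $\Psi_1\ge0$. □

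## 4. An example of connected equilibria with different likelihoods

Put $M=d-4$ and $N=mM$. To the list of triples for $\Phi_1$, add all $(i,\kappa,A^{-1}\zeta)$ with $i\ge3$, $|\kappa|\le4$ and $\zeta\in\mathcal Z$. Lemma 3.2 now fixes the source law and $\mathcal N$. Choose $\mathcal B\subset\mathcal N\cap GL(d)$ and $\delta$ as in Lemma 3.3.

Fix a smooth convex $\sigma$ that satisfies the norm bound, vanishes on $[-\delta,\delta]$, and has $t\sigma'(t)>0$ for $|t|>\delta$. Then $\tilde\sigma$ also has the last two properties.

### 4.1. Storing digits in one row

Sums of one-variable functions with Cantor sets of critical values are a known source of counterexamples to Sard's theorem [8]. We need a version in which the square of the sum is available as well.

Let $q=5^N$ and $Q=5q$. Choose a smooth $Q$-periodic function $\varphi_0\ge0$ equal to $j$ on $[j,j+\frac12]$ for $j=0,\dots,2q$. Since $Q^{N-1}<q^N$, the series

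$$\sum_{p\ge1}q^{-Np}\varphi_0(Q^pt)$$

defines a $C^{N-1}$ function. Let $\varphi\ge0$ be a $C^{N-1}$ function that agrees with it near $[0,\frac12]$ and equals $|t|$ for $|t|\ge1$. As $2q/(Q-1)\le\frac12$, for all integers $0\le n_p\le2q$ we have

$$(4.1)\qquad \varphi\Big(\sum_pn_pQ^{-p}\Big)=\sum_pn_pq^{-Np},\qquad \varphi'\Big(\sum_pn_pQ^{-p}\Big)=0 .$$

For $x\in\mathbb R^m$ write $\varphi_j=\varphi(x_j/\delta)$ and $\varphi_{jl}=\varphi((x_j+x_l)/\delta)$. With a small parameter $\eta>0$, to be chosen last, define

$$S=\eta\sum_{j=1}^mq^{-j}\varphi_j,\qquad R=\eta^2\Big[\sum_jq^{-2j}\varphi_j^2+\sum_{j<l}q^{-j-l}(\varphi_{jl}^2-\varphi_j^2-\varphi_l^2)\Big],$$

$$\Lambda(\lambda,x)=\lambda^2+(1+\lambda)(1-3\lambda)S+2(1+\lambda)^2R,\qquad \mathcal L=\frac{\Lambda}{1+\Lambda}.$$

Let $\mathcal C$ be the set of critical points of $\mathcal L$ in the $\delta$-cube.

**Lemma 4.1.** *For sufficiently small $\eta$, the following hold on the $1$-cube.*

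(a) *$\Lambda\ge0$, and $\mathcal L=O(\eta)$ on $\mathcal C$.*

(b) *$\lambda\,\partial_\lambda\Lambda>0$ if $|\lambda|\ge\delta$. Also $x_j\partial_{x_j}\Lambda>0$ if $|\lambda|\le\delta\le|x_j|$.*

(c) *Suppose $x_j=\delta\sum_pn_{jp}Q^{-p}$ with integer digits $0\le n_{jp}\le q$, and let $\lambda=S/(1-S)$. Then $(\lambda,x)\in\mathcal C$ and*

$$\mathcal L(\lambda,x)=S=\eta\sum_{j,p}n_{jp}q^{-Np-j}.$$

*In particular, $0\in\mathcal C$ and $\mathcal L(0)=0$.*

*Proof.* In the $C^1$ norm, $S=O(\eta)$ and $R=O(\eta^2)$. Dropping the positive terms of $R$ gives

$$R\ge-m\eta(\max_j\varphi_j)S\ge-S/4.$$

This proves $\Lambda\ge0$ for $|\lambda|\le1/10$. For larger $|\lambda|$, use $\Lambda=\lambda^2+O(\eta)$.

The identity $\partial_\lambda\Lambda=2\lambda+O(\eta)$ gives the rest of (a) and the first part of (b). For the second part, $\partial_{x_j}S=\eta q^{-j}\operatorname{sign}(x_j)/\delta$ dominates $\partial_{x_j}R$.

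In (c), the digits of $x_j+x_l$ are at most $2q$. By (4.1), $\varphi_{jl}=\varphi_j+\varphi_l$, so $R=S^2$. Also $\nabla S=\nabla R=0$. At such an $x$,

$$\Lambda=(1+\lambda)^2S-\lambda^2+2\big((1+\lambda)S-\lambda\big)^2 .$$

This is critical in $\lambda$ at $\lambda=S/(1-S)$, with value $S/(1-S)$. Hence $\mathcal L=S$. □

### 4.2. Carrying digits between rows

Relabel $M$ of the rows $3,\dots,d$ as *registers* $1,\dots,M$, with indices read cyclically. The other two rows are *spares*, with variables $\xi'$ and $\xi''$.

Choose open intervals $I_1,\dots,I_M$ with disjoint closures in $(-\delta,\delta)$. Let $\psi_i$ be smooth, equal to $0$ to the left of $I_i$ and to $\pi$ to the right, with $\psi_i'>0$ on $I_i$. Call the point where $\psi_i=\pi/2$ the *center* of $I_i$.

Put $\rho_i=\rho q^{-m(i-1)}$ for $1\le i\le M$. For register $i$ and the two spares, take the functions $\omega$ to be, respectively,

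$$\sqrt{\rho_i}\cos\psi_i\cos\psi_{i-1},\qquad \sum_k\sqrt{\rho_k}\sin\psi_k,\qquad \sum_k\sqrt{\rho_{k+1}}\sin\psi_k .$$

Fix $\rho>0$ so small that they satisfy the norm bound of Lemma 3.3. This determines $\Phi_1$. Set

$$\Phi=\Phi_1+\Omega,\qquad \Omega=\sum a_i^2\Lambda(\xi_i),$$

where the sum includes the spares.

Each term of $\Omega$ is a polynomial of degree at most four in the $1/v_{ij}$, multiplied by a $C^{N-1}$ function of one variable $w_i\cdot\zeta$. Lemma 3.2 therefore gives an odd nonlinearity, equal to $y$ for large $|y|$, such that

$$(4.2)\qquad f\in C^{N-6},\qquad J=\text{const}-\Phi\quad\text{on }\mathcal N .$$

**Theorem 4.2.** *There is $h>0$ such that, for sufficiently small $\eta$, the following hold in $\mathcal B$.*

(a) *$\Phi\ge0$, and $\Phi>3h$ on $\partial\mathcal B$. All critical values are less than $h$.*

(b) *The critical points at level zero form a nonempty connected set.*

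(c) *Every critical point at a positive level is joined, by a path of critical points at that level, to a point where the Hessian has a negative eigenvalue.*

(d) *Some connected set of critical points meets both level zero and a positive level.*

*Proof.* Apply Lemma 3.3 first with $\Omega=0$. A zero of $\Phi_1$ is critical, so it corresponds to a zero of $\Psi_1$. All such zeros lie in the $\delta$-cube. Thus $\Phi_1>3h$ on $\partial\mathcal B$ for some $h>0$ independent of $\eta$. By Lemma 4.1, $\Phi\ge\Phi_1\ge0$ on $\mathcal B$.

Next use the identity

$$(a-\omega)^2+a^2\Lambda=(1+\Lambda)\Big(a-\frac{\omega}{1+\Lambda}\Big)^2+\omega^2\mathcal L .$$

It eliminates the variables $a_i$, which satisfy $|a_i|\le\delta$ at critical points. What remains of $\Psi_1+\Omega$ is

$$\Psi(\theta,\xi)=\sum\Big[\omega_i(\theta)^2\mathcal L(\xi_i)+\sigma(\theta)+\tilde\sigma(\lambda_i)+\sum_j\sigma(x_{ij})\Big].$$

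Consider a critical point in the $1$-cube. The $\omega_i$ are locally constant outside $[-\delta,\delta]$, so $|\theta|\le\delta$. Lemma 4.1(b) gives first $|\lambda_i|\le\delta$ and then $|x_{ij}|\le\delta$. By Lemma 3.3, the critical set of $\Phi$ in $\mathcal B$ is therefore identified with that of $\Psi$ in the $\delta$-cube.

On this cube the terms involving $\sigma$ and $\tilde\sigma$ vanish with their gradients. At a critical point, every row with $\omega_i(\theta)\ne0$ has $\xi_i\in\mathcal C$. The critical values are thus $O(\eta)$, which proves (a).

For $\theta\in I_i$ we have

$$(4.3)\qquad \Psi=\sum_{k=1}^M\rho_k\mathcal L(\xi_k)+\Delta_i\sin^2\psi_i(\theta),$$

where

$$\Delta_i=\rho_i\big(\mathcal L(\xi')-\mathcal L(\xi_i)\big)+\rho_{i+1}\big(\mathcal L(\xi'')-\mathcal L(\xi_{i+1})\big).$$

Outside the intervals, only the first sum in (4.3) is present. Consequently the following motions preserve both criticality and the value of $\Psi$.

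1. Outside the intervals, $\theta$ and the spares can move freely in the cube.
2. If all registers and spares are in $\mathcal C$ and $\Delta_i=0$, then $\theta$ can move across $I_i$.
3. At the center of $I_i$, the registers $\xi_i,\xi_{i+1}$ can move freely in the cube.

A *rest state* is a point with $\theta=-\delta$, both spares zero, and all registers in $\mathcal C$. When the registers are in $\mathcal C$, the angle can cross any $I_i$ once $\xi_i,\xi_{i+1}$ have been copied into the spares.

Every critical point can be moved to a rest state. This is now clear if $\theta$ is outside the intervals. If $\theta\in I_i$ is not the center, criticality forces the conditions of motion 2. At the center the spares are in $\mathcal C$, and we first move $\xi_i,\xi_{i+1}$ to $\xi',\xi''$.

The motions also give an *exchange rule*: in a rest state, $(\xi_i,\xi_{i+1})$ can be replaced by any pair in $\mathcal C^2$ with the same value of

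$$\rho_i\mathcal L(\xi_i)+\rho_{i+1}\mathcal L(\xi_{i+1}).$$

To do so, put the new pair in the spares and move $\theta$ to the center of $I_i$. Then move the two registers to the new pair and return to rest.

At level zero all registers have $\mathcal L=0$. Exchanges set them all to zero, which proves (b).

At a positive level, some register has $\mathcal L(\xi_i)>0$. Copy $\xi_i,\xi_{i+1}$ into the spares, go to the center of $I_i$, and move these two registers to zero. Now $\Delta_i>0$ and

$$\partial_\theta^2\Psi=-2(\psi_i')^2\Delta_i<0.$$

This proves (c).

For (d), consider rest states whose registers are of the form in Lemma 4.1(c), with digits $n_{ijp}$. The index $k=Np+m(i-1)+j$ runs once through the integers greater than $N$. Relabeling the digits by $k$ gives

$$\Psi=\rho\eta\sum_{k>N}n_kq^{-k}.$$

Consecutive positions belong to the same register or to cyclically adjacent ones. Hence, if $k>N+1$ and $n_{k-1}<q$, the exchange rule performs the carry

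$$(n_{k-1},\,q)\longmapsto(n_{k-1}+1,\,0)$$

along a path of critical points.

Start with all digits zero. Repeatedly add one at a fixed position $k_*>N$ and perform the carries, until $n_{N+1}=1$ and all other digits vanish. Each addition changes one coordinate $x_{ij}$ by $\delta Q^{-p}$, where $p\to\infty$ as $k_*\to\infty$. The accompanying change of $\lambda_i$ also tends to zero uniformly.

The initial and final states are thus joined by chains of critical points with arbitrarily short links. Since the critical set is compact, they lie in the same connected component. Their values are $0$ and $\rho\eta q^{-N-1}$. □

## 5. Non-convergence of the perturbed algorithm

Fix the example of Section 4, and let $\Theta_t$ be the flow of (1.3). The sets

$$\mathcal K=\{W\in\mathcal B:\Phi\le2h\},\qquad \mathcal K^+=\{W\in\mathcal B:\Phi\le3h\}$$

are compact and forward invariant, and they lie in the interior of $\mathcal B$.

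An *$(\epsilon,T)$-chain* is a sequence $X_0,\dots,X_l\in\mathcal K$, $l\ge1$, with $|X_{j+1}-\Theta_TX_j|<\epsilon$.

**Lemma 5.1.** *There are $Z_0,Z_1\in\mathcal K$ with $\Phi(Z_0)=0<\Phi(Z_1)$ and $g(Z_1)\ne0$, and a constant $C$, with the following property. For all $X\in\mathcal K$, $T>0$ and $\epsilon\in(0,1)$, each of $Z_0,Z_1$ is reached from $X$ by an $(\epsilon,T)$-chain of length at most $C\epsilon^{-d^2}$.*

*Proof.* Equation (1.3) is a Riemannian gradient descent for $\Phi$. At a critical point where the Hessian of $\Phi$ has a negative eigenvalue, its linearization has a positive eigenvalue. The unstable manifold theorem gives a nonconstant orbit tending to that point as $t\to-\infty$. This orbit lies in $\mathcal K$, strictly below the critical level.

Choose $Z_0$ at level zero. By Theorem 4.2(b)–(d), its component in the critical set contains a point with a negative Hessian eigenvalue. Choose $Z_1$ on an orbit leaving that point. Then $g(Z_1)\ne0$, and hence $\Phi(Z_1)>0$.

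Fix $X$ and $T$, and let $\mathcal R$ be the set of points reached from $X$ by $(\epsilon,T)$-chains for every $\epsilon>0$. It is nonempty and compact, and $\Theta_T\mathcal R\subset\mathcal R$. If $\mathcal R$ contains an equilibrium, it contains every connected set of equilibria through it in $\mathcal K$, and every orbit leaving it.

A minimizer of $\Phi$ on $\mathcal R$ is an equilibrium, since otherwise $\Theta_T$ would lower its value. If its level were positive, Theorem 4.2(c) would supply a lower point of $\mathcal R$. Its level is therefore zero, and $Z_0,Z_1\in\mathcal R$.

To bound the length, partition $\mathcal K$ into at most $C\epsilon^{-d^2}$ cells of diameter less than $\epsilon/2$. Follow an $(\epsilon/2,T)$-chain, replacing each next point by the last point of the chain in the same cell. The result is an $(\epsilon,T)$-chain that, after its start, visits each cell at most once. □

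Given step sizes and a constant $b>0$, we use the schedule

$$(5.1)\qquad \tau_k=\lceil\log\log(k+15)\rceil,\qquad b_k=\frac b{\tau_k},\qquad \varepsilon_{k+1}=\min\{n:t_n-t_{\varepsilon_k}\ge\tau_k\},$$

with $\varepsilon_1=0$. It satisfies the last two conditions of (2.1).

**Theorem 5.2.** *Let $d\ge29$ and*

$$r=(d-4)\Big(\Big\lfloor\frac{d-3}2\Big\rfloor-12\Big)-6\ \ge\ \frac{d^2}2-16d+50 .$$

*There are i.i.d. symmetric bounded sources, an invertible $A$, an odd $f\in C^r$ equal to $y$ for large $|y|$, a compact set $\mathcal K\subset GL(d)$ and a nonempty open set $\mathcal U\subset\mathcal K$ with the following property.*

*For every $p_0<1$ there is $b_0>0$ such that, if*

$$W(0)\in\mathcal U,\qquad \sum\nu_n=\infty,\qquad \sum\nu_n^2\le b_0,\qquad 0<b\le b_0,$$

*then, with probability at least $p_0$, algorithm (1.2) with schedule (5.1) satisfies all of the following:*

(i) *all iterates lie in $\mathcal K$;*

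(ii) *some limit point is not a stationary point of (1.3);*

(iii) *$J(W(n))$ does not converge.*

*Without perturbations, with probability at least $p_0$, the iterates stay in $\mathcal K$ and converge to the stationary set.*

*Proof.* Take the example (4.2), and let $\mathcal U=\{W\in\mathcal B:\Phi<h\}$.

*Confinement.* For small $b_0$, a step from $\mathcal K$ stays in $\mathcal B$ and changes $\Phi$ by less than $h/4$. Until the first exit from $\mathcal K$,

$$\Phi(W(n+1))\le\Phi(W(n))-\nu_n|g(W(n))|^2+\nu_nD_n+C\nu_n^2+Cb\,1_{\{n\in\{\varepsilon_k\}\}},$$

where the $D_n$ are bounded martingale differences. We set $D_n=0$ after the exit. By Doob's inequality, for small $b_0$ the event

$$\sup_n\Big|\sum_{j\le n}\nu_jD_j\Big|\le h/8$$

has probability at least $p_0$.

On $\{h\le\Phi\le2h\}\cap\mathcal B$ we have $|g|^2\ge c>0$. An exit requires a run of steps starting in this band and raising $\Phi$ by more than $3h/4$. If their step sizes sum to $t$, they include at most $1+t$ perturbations. On the displayed event, the rise is at most

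$$h/4+Cb_0+Cb(1+t)-ct.$$

For small $b_0$ this is less than $3h/4$. This proves (i). The argument also applies when $b=0$, so the last assertion follows from Theorem 2.2(ii).

*Recurrence.* Fix $Z\in\{Z_0,Z_1\}$. We show that $Z$ is a limit point of almost every run staying in $\mathcal K$. This gives (ii) and (iii). Constants may now depend on the schedule.

Write

$$W_k^+=W(\varepsilon_k+1),\qquad W_k^-=W_k^+-b_k\chi_k,\qquad \mathsf s_k=\sum_{n=\varepsilon_k}^{\varepsilon_{k+1}}\nu_n^2 .$$

Then $\sum_k\mathsf s_k<\infty$. The step sizes between $W_k^+$ and $W_{k+1}^-$ sum to $\tau_k+O(\sqrt{\mathsf s_k})$. If $W_k^+\in\mathcal K^+$, Doob's and Gronwall's inequalities show that, with conditional probability at least $1/2$,

$$(5.2)\qquad |W_{k+1}^--\Theta_{\tau_k}W_k^+|\le Ce^{C\tau_k}\sqrt{\mathsf s_k},$$

provided the right side is less than $\operatorname{dist}(\mathcal K^+,\partial\mathcal B)$.

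For a large integer $T$, put $k_0=\lfloor\exp(e^{T-1})\rfloor$. For $k_0\le k\le2k_0+1$, we have $\tau_k=T$ and $b_k=\beta:=b/T$. By Lemma 5.1, every point of $\mathcal K$ is joined to $Z$ by a $(\beta/4,T)$-chain of length at most $l=\lceil CT^{d^2}\rceil$.

Divide $[k_0,2k_0]$ into blocks of $l$ consecutive indices. Call a full block *good* if all its indices satisfy $\mathsf s_k\le k_0^{-1/2}$. Only $O(\sqrt{k_0})$ indices violate this bound, so there are $k_0^{1-o(1)}$ good blocks. On a good block, the right side of (5.2) is at most $k_0^{-1/4+o(1)}$, which is less than $\beta/4$ for large $T$.

Let $C_1$ be a Lipschitz constant of the vector field on $\mathcal B$, and put $\epsilon=\frac14\beta e^{-C_1T}$. Suppose a good block starts from a point of $\mathcal K$, and choose a chain $X_0,X_1,\dots$ from that point to $Z$ as above.

If $|W_k^+-X_j|\le\epsilon$, then $W_k^+\in\mathcal K^+$ for large $T$, and

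$$|\Theta_TW_k^+-\Theta_TX_j|\le\beta/4.$$

Thus, with conditional probability at least $1/2$,

$$|W_{k+1}^--X_{j+1}|\le3\beta/4 .$$

Given $W_{k+1}^-$ and the past, $W_{k+1}^+$ is uniform on the cube of half-width $\beta$ centered at $W_{k+1}^-$. That cube contains the $\epsilon$-ball around $X_{j+1}$. Each link of the chain is therefore followed to accuracy $\epsilon$ with conditional probability at least $c\,e^{-C_1d^2T}$.

It follows that the block brings the iterate within $\epsilon$ of $Z$ with conditional probability at least

$$\exp(-CT^{d^2+1})=k_0^{-o(1)} .$$

Conditioning successively on the good blocks, the probability that the run stays in $\mathcal K$ and all these blocks fail is at most $\exp(-k_0^{1-o(1)})$. This is summable in $T$. Since $\epsilon\to0$, the Borel–Cantelli lemma shows that $Z$ is a limit point of almost every run staying in $\mathcal K$. □

Theorems 2.2(i) and 5.2 together prove (1.4).

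**Remark 5.3.** A truncation that acts only outside $\mathcal B$ leaves the runs in Theorem 5.2 unchanged, so enforcing boundedness in this way does not restore convergence. The step of [9] that requires an additional hypothesis is the Lyapunov argument. It excludes recurrence for exact trajectories, but not the slow motion through equilibria of different likelihoods exhibited in Theorem 4.2(d).

## Conclusions

For bounded sources, independent samples and confined runs, the randomly perturbed infomax algorithm needs $d^2/2+O(d)$ derivatives of the nonlinearity to guarantee stationary limit points under every schedule satisfying (2.1). No fixed finite smoothness works for all $d$. Infinitely differentiable nonlinearities, including the cubic and $\tanh$, are covered by Theorem 2.2. So are locally Lipschitz nonlinearities with square-summable perturbations. The exact value of $r(d)$ remains open, as does the smoothness required for infomax when $b_k$ decays polynomially but is not square summable.
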